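# Last Round Convergence and No-Instant Regret against Bandit Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated zero-sum games in which the column player knows the payoff matrix and the row player learns from noisy or bandit feedback. The row player may use any algorithm that satisfies a standard one-step mirror descent inequality with learning rate of order $t^{-1/2}$, such as EXP3 or Tsallis-INF. The column player does not know which one, and never sees her opponent's mixed strategy. We give her an algorithm that makes the expected duality gap in round $t$ of order $t^{-1/4}\sqrt{\log t}$ in every game, with expected instant regret of order $T^{3/4}\sqrt{\log T}$. If she sees her opponent's actions, the bounds hold at all times and are uniform over games of a given size. If she sees only her own payoffs, they hold at all times with a game-dependent constant, or uniformly at a horizon known in advance. Both exponents are optimal over this class of opponents. In particular, in every game with a unique equilibrium in which the row player mixes fully over at least two actions, even a column player who observes everything cannot make play against EXP3 converge faster than $t^{-1/4}$.

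## 1 Introduction

When two no-regret learners play a zero-sum game, their average strategies approach the minimax equilibria. The strategies they actually use may cycle or drift to the boundary (Bailey and Piliouras, 2018; Mertikopoulos et al., 2018). Most remedies replace the algorithms of both players. A single participant who wants a stable system cannot do this, because she controls only her own play.

Dinh, Tran-Thanh, Nguyen and Zemkoho (2020) showed that one participant can be enough if she knows the payoff matrix $A$. Their algorithm LRCA guides several standard learners to equilibrium in the last round. When the row player has a fully mixed minimax strategy, it also earns almost as much as best responding in every round, a property they call no-instant regret. These results need exact feedback on both sides: the row player receives $Ay_t$ and the column player receives $x_t^\top A$. The authors asked what can be done against other learners and under bandit feedback.

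LRCA alternates between two steps, and both break down when players see only samples. In the first step a minimax strategy keeps the learner from moving away from equilibrium. A bandit learner, however, is moved by her own estimation noise whatever she faces. In the second step the column player corrects the learner in proportion to her current error. This error can no longer be read off, and it keeps changing while samples are collected. Can one player still stabilize the game, and how fast?

We show that she can, and we determine the optimal exponent. She keeps a moving average of the payoffs of her columns over roughly the last $\sqrt t$ rounds, and shifts weight from a base strategy to the columns that have done too well. The row player then faces the gradient of a convex function, evaluated at a delayed and noisy copy of her own strategy. The main difficulty is to control her *current* strategy in this loop without knowing her update rule, and without any curvature or uniqueness assumption on the game.

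### 1.1 Our contributions

We propose the algorithm *Last Round Convergence from Samples* (LRCS). It applies against every *regular* learner (Definition 2). This class contains follow-the-regularized-leader (FTRL) and online mirror descent (OMD) with bounded strongly convex regularizers and unbiased noise of bounded variance, as well as EXP3, EXP3-IX and Tsallis-INF. Learning rates are of order $t^{-1/2}$ throughout.

First, LRCS gives expected duality gap $O(T^{-1/4}\sqrt{\log T})$ in round $T$ and expected instant regret $O(T^{3/4}\sqrt{\log T})$. This holds in every game, in each of the following settings.

| The column player sees | Horizon | Constant depends on the entries of $A$ | Theorems |
|---|---|---|---|
| the opponent's action | unknown | no | 6, 13 |
| her own payoff only | unknown | yes | 8(a), 13 |
| her own payoff only | known | no | 8(b), 13 |

Second, convergence is almost sure against EXP3 and Hedge with learning rate $\kappa/\sqrt t$, $\kappa\le1$. This holds in every game if actions are observed, and in every game with a unique equilibrium if only payoffs are observed (Theorem 10).

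Third, both exponents are optimal. Suppose that the row player runs EXP3 and has a fully mixed minimax strategy on at least two actions. Then the two players' average distances from that equilibrium around time $T$, each increased by $T^{-1/2}$, have product $\Omega(T^{-1/2})$, whatever the column player knows or does (Theorem 12). There is also a regular learner in matching pennies against whom every column player who sees only actions and payoffs has instant regret $\Omega(T^{3/4})$ (Theorem 14).

### 1.2 Related work

The closest work is Dinh et al. (2020). We take from it the problem and the idea of mixing a minimax strategy with profitable columns in proportion to their advantage. Dinh et al. (2023) obtain instant regret $O(\sqrt T)$ against slowly moving learners from exact payoff vectors. Theorem 14 shows that this rate is lost with sampled feedback.

For standard learners with noisy feedback, the results on mixed equilibria are largely negative. If all players run FTRL, only strict equilibria are stochastically asymptotically stable (Giannou et al., 2021); see also Cauvin et al. (2025). Muthukumar et al. (2025) prove non-convergence results for monotone mean-based learners with optimal regret. Cheng et al. (2026) restore convergence in two-action games by a jointly designed pair of non-monotone rules.

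Fast last round rates under bandit feedback are known when *both* players run prescribed algorithms. Following Cai et al. (2023), Fiegel et al. (2025, 2026) identified the rate $t^{-1/4}$, up to logarithms, for uncoupled players in an unknown game. Observed actions improve the exponent to $1/2$ (Hait et al., 2026; Zhang, 2026). In our setting one player knows the game, but the other keeps her own algorithm. Our lower bound has a different cause from that of Fiegel et al., since it holds in a single known game. Our uniform upper bounds also contrast with Cai et al. (2024), who show that optimistic multiplicative weights in self-play has no such rate even without noise.

Other work steers learners through payments (Zhang et al., 2023), or studies which strategies of a known continuous-time FTRL learner are reachable (Zhang, Du and Dong, 2026). Su and Vlatakis-Gkaragkounis (2026a,b) study the surplus that can be extracted from learners, including noisy ones. Feng et al. (2024) prove an uncertainty inequality of another kind, for covariances in FTRL dynamics.

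Our main proof uses the moving comparator of Zamani and Glineur (2023), which Liu and Zhou (2024) extended to stochastic mirror descent. Evaluating gradients at an average of a learner's iterates is the idea behind the anytime online-to-batch conversion of Cutkosky (2019). Here that average is seen only through noise, and the guarantee must hold for the learner's own iterate. The new step is to choose the comparator so that its sampled payoff vector is a convex combination of the column player's past moving averages.

### 1.3 Key assumptions

Our upper bounds rest on two assumptions.

- **A1.** The column player knows $A$.
- **A2.** The row player follows a regular algorithm.

Assumption A1 is the information asymmetry of Dinh et al. (2020). Under A2, the column player does not need to know her opponent's regularizer, loss estimator, feedback or regularity constant. Constant learning rates are not covered.

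### 1.4 Structure of the paper

Section 2 sets up the model. Section 3 presents LRCS, its convergence guarantees and the matching lower bound. Section 4 treats instant regret, and Section 5 concludes. Appendix A gives a consequence for general-sum games, and Appendix B contains the remaining proofs.

## 2 Preliminaries

Let $A\in[0,1]^{n\times m}$ be non-zero. The row player chooses $x$ in the simplex $\Delta_n$ to minimize $x^\top Ay$, and the column player chooses $y\in\Delta_m$ to maximize it. We write $v$ for the value, $e_j$ for unit vectors, $\mathbf 1$ for the all-ones vector, and
$$f(x)=\max_j (A^\top x)(j),\qquad \eta_t=\frac1{\sqrt t},\qquad \delta_t=\frac{\log(et)}{\sqrt t}.$$
The symbol $\lesssim$ hides absolute constants only. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the game and on the row player's algorithm.

In round $t$ the players choose $x_t$ and $y_t$. Let $\mathcal F_t$ contain all randomness up to and including these choices, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Actions $i_t\sim x_t$ and $j_t\sim y_t$ are then drawn independently. The row player pays $g_t\in[0,1]$, whose mean given $\mathcal F_t,i_t,j_t$ is $A_{i_tj_t}$. Under **bandit feedback** the column player sees only $j_t$ and $g_t$. Under **action feedback** she also sees $i_t$.

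**Definition 1.** The duality gap and the column player's instant regret are
$$\mathrm{Gap}_t=f(x_t)-\min_i(Ay_t)(i),\qquad IR_T=\sum_{t=1}^T\big(f(x_t)-x_t^\top Ay_t\big).$$

We use two classical facts.

- *Strict complementarity* (Goldman and Tucker, 1956). There is a minimax equilibrium $(x',y^*)$ such that $(A^\top x')(j)<v$ whenever $y^*(j)=0$.
- *Hoffman's bound* (Hoffman, 1952). For a fixed feasible system of linear inequalities, the distance to the solution set is at most a constant times the largest violation. In particular, $(x_t,y_t)$ is within $O(\mathrm{Gap}_t)$ of the set of minimax equilibria.

The next definition contains everything that our rate guarantees use about the row player.

**Definition 2.** Let $C\ge1$. The row player's algorithm is *$C$-regular* if, against every column player, there are $\mathcal F_t$-measurable points $\hat x_t\in\Delta_n$ and $\mathcal F_t$-measurable continuous convex functions $\Phi_t$ on $\Delta_n$ such that $\Phi_1\le C$ and, for every $\mathcal F_t$-measurable $u\in\Delta_n$,
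$$\Phi_t(\hat x_t)=0,\qquad \Phi_t(u)\ge \|u-\hat x_t\|_1^2/C,\qquad \|x_t-\hat x_t\|_1\le C\eta_t,\tag{R1}$$
$$\mathbb E_t\Phi_{t+1}(u)\le\Phi_t(u)+\eta_t(u-x_t)^\top Ay_t+C\eta_t^2.\tag{R2}$$

Let $R:\Delta_n\to[0,D]$ be continuous and convex, and let $\ell_t$ be the row player's loss estimate in round $t$. FTRL and OMD start at the minimizer of $R$ and set, respectively,
$$\hat x_{t+1}=\operatorname*{argmin}_{x\in\Delta_n}\Big\{\eta_{t+1}\sum_{s\le t}\langle\ell_s,x\rangle+R(x)\Big\},\qquad \hat x_{t+1}=\operatorname*{argmin}_{x\in\Delta_n}\big\{\eta_t\langle\ell_t,x\rangle+B_R(x,\hat x_t)\big\}.$$
Here $B_R$ is the Bregman divergence, and for OMD we assume that $R$ is differentiable at the iterates. A constant factor in the learning rate is absorbed into $R$.

**Lemma 3.** *Let $\hat x_t$ be generated by FTRL or OMD. Suppose that, for some $b\ge0$ and all $u\in\Delta_n$,*
$$\|x_t-\hat x_t\|_1\le b\eta_t,\qquad \mathbb E_t\langle\ell_t,u-\hat x_t\rangle\le(u-\hat x_t)^\top Ay_t+b\eta_t.$$
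*Suppose also that one of the following holds for some $\sigma,V>0$:*

1. *$R$ is $\sigma$-strongly convex for $\|\cdot\|_1$, and $\mathbb E_t\|\ell_t\|_\infty^2\le V$;*
2. *$R(x)-\sigma\sum_ix(i)\log x(i)$ is convex, $\ell_t\ge0$, and $\mathbb E_t\sum_i\hat x_t(i)\ell_t(i)^2\le V$.*

*Then the algorithm is $C$-regular with $C=1+D+2b+(V+2)/\sigma$.*

The proof is the usual one-step regret analysis (Appendix B.1). Our main examples are the following.

**Definition 4.** *Exponential weights* with parameter $\kappa>0$ plays $x_t(i)\propto\exp(-\kappa\eta_t\sum_{s<t}\ell_s(i))$. We call it *Hedge* if $\ell_t=Ay_t$ or $\ell_t=Ae_{j_t}$, and *EXP3* if $\ell_t=g_te_{i_t}/x_t(i_t)$.

This is the anytime, loss-based form of EXP3 (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012). It satisfies case 2 with $b=0$, $\sigma=1/\kappa$, $D=(\log n)/\kappa$ and $V=n$. Importance-weighted Tsallis-INF (Zimmert and Seldin, 2021) also satisfies case 2, because $p^{-3/2}\ge p^{-1}$ on $(0,1]$. The allowance $b$ covers uniform exploration of order $\eta_t$, bounded optimistic predictions, and the bias of EXP3-IX (Neu, 2015).

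## 3 Last round convergence to minimax equilibrium

LRCS steers play towards a target pair $(x^\circ,y^\circ)$. Its state $z_t$ estimates how much more each column has recently earned than it would earn against $x^\circ$. Write $\operatorname{clip}(r)=\min\{1,\max\{0,r\}\}$.

> **Algorithm 1: Last Round Convergence from Samples (LRCS)**
>
> **Input:** $y^\circ,y^+\in\Delta_m$; a strategy $x^\circ\in\Delta_n$ that is a best response to both; a non-increasing sequence $\varepsilon_t\in[0,1]$.
>
> **Gains:** $\omega_t=\mathbf 1/(2m)$ under action feedback. Under bandit feedback, $\omega_t=(y^\circ+\varepsilon_ty^+)/4$, which is required to have positive entries.
>
> Set $z_1=0$. In round $t$:
>
> 1. Put $\alpha_t(j)=\omega_t(j)\operatorname{clip}\big(z_t(j)-\langle y^\circ,z_t\rangle\big)$ for each $j$.
> 2. Play $y_t=\big((1-\|\alpha_t\|_1)y^\circ+\alpha_t+\varepsilon_ty^+\big)/(1+\varepsilon_t)$.
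> 3. Put $a_t=A^\top e_{i_t}$ under action feedback, and $a_t=g_te_{j_t}/y_t(j_t)$ under bandit feedback.
> 4. Put $z_{t+1}=(1-\gamma_t)z_t+\gamma_t(a_t-A^\top x^\circ)$, where $\gamma_t=\eta_t/(1+\varepsilon_t)$.

Since $\|\omega_t\|_1\le1/2$, the vector $y_t$ is a mixed strategy. When $\varepsilon_t\equiv0$ we take $y^+=y^\circ$.

The following lemma is the core of the paper. It does not require the target to be an equilibrium. Its proof is in Appendix B.2.

**Lemma 5.** *Let the row player be $C$-regular and let the column player follow LRCS. Put $K=C+M$, where $M=2$ under action feedback and $M=m+4$ under bandit feedback. For every $T\ge1$ there are random $\rho\ge0$ and $\xi\in[0,1]^m$ such that*
$$A^\top x_T\le A^\top x^\circ+\rho\mathbf 1+\xi,\qquad \mathbb E\rho^2\lesssim CK\delta_T,\qquad \mathbb E\sum_j\omega_T(j)\xi(j)^2\lesssim K\delta_T.$$
*Moreover, $\mathbb E\|y_T-y^\circ\|_1^2\lesssim K\delta_T+\varepsilon_T^2$.*

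### 3.1 Last round convergence under action feedback

**Theorem 6.** *Let $(x^*,y^*)$ be any minimax equilibrium. Suppose that the row player is $C$-regular, and that the column player follows LRCS under action feedback with target $(x^*,y^*)$ and $\varepsilon_t\equiv0$. Then, for every $T\ge1$,*
$$\big(\mathbb E\,\mathrm{Gap}_T^2\big)^{1/2}\lesssim\frac{\sqrt{C(C+m)\log(eT)}}{T^{1/4}},\qquad \mathbb E\|y_T-y^*\|_1^2\lesssim\frac{C\log(eT)}{\sqrt T}.$$

*Proof.* Apply Lemma 5 with $K\le3C$. The second bound is immediate. Since $A^\top x^*\le v\mathbf 1$ and $Ay^*\ge v\mathbf 1$,
$$\mathrm{Gap}_T\le\rho+\|\xi\|_\infty+\|y_T-y^*\|_1.$$
The first bound now follows from $\|\xi\|_\infty^2\le2m\sum_j\omega_T(j)\xi(j)^2$. ∎

### 3.2 Last round convergence under bandit feedback

The column player must now play a column in order to monitor it, even if no minimax strategy uses it. Such exploration changes the learner's losses and could push her away from the target. We avoid this by choosing a target that is a best response to the exploration strategy as well.

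**Lemma 7.** *(a) For every $\mu>0$ there are a fully mixed $y_\mu$ and a best response $x_\mu$ to it such that*
$$Ay_\mu\ge(v-m\mu)\mathbf 1,\qquad (A^\top x_\mu)(j)\le v+m\mu-\frac{\mu}{y_\mu(j)}\quad\text{for all }j.$$
*(b) There are a minimax equilibrium $(x^*,y^*)$ and a fully mixed $y^+$ such that $x^*$ is a best response to $y^+$, and $(A^\top x^*)(j)<v$ whenever $y^*(j)=0$.*

The proof, in Appendix B.3, uses the logarithmic barrier.

**Theorem 8.** *Suppose that the row player is $C$-regular and that the column player follows LRCS under bandit feedback.*

*(a) Take the target $(x^*,y^*)$ and the strategy $y^+$ from Lemma 7(b), and let $\varepsilon_t=\min\{1,\sqrt{\delta_t}\}$. There is a constant $c_A$, depending only on $A$ and these strategies, such that for every $T\ge1$,*
$$\mathbb E\,\mathrm{Gap}_T+\mathbb E\|y_T-y^*\|_1\le c_A\,C\,\frac{\sqrt{\log(eT)}}{T^{1/4}}.$$

*(b) Given a horizon $T$, take the target $(x_\mu,y_\mu)$ with $\mu=\sqrt{\delta_T}$, and let $\varepsilon_t\equiv0$. Then $\mathbb E\,\mathrm{Gap}_t\lesssim(C+m)\delta_t/\sqrt{\delta_T}$ for all $t\le T$. In particular,*
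$$\mathbb E\,\mathrm{Gap}_t\lesssim(C+m)\frac{\sqrt{\log(eT)}}{T^{1/4}}\qquad\text{for }T/2\le t\le T.$$

*Proof.* We use the inequality $r-s\le r^2/(4s)$, valid for $s>0$.

(a) The sequence $\varepsilon_t$ is non-increasing, because $\delta_t\ge1$ for $t\le3$ and $\delta_t$ decreases from $t=3$ on. Apply Lemma 5, and put $W=\sum_j\omega_T(j)\xi(j)^2$ and $s_j=v-(A^\top x^*)(j)\ge0$. Then
$$f(x_T)-v\le\rho+\max_j\big(\xi(j)-s_j\big).$$
If $y^*(j)>0$, then $\xi(j)\le2\sqrt{W/y^*(j)}$. If $y^*(j)=0$, then $s_j>0$ and
$$\xi(j)-s_j\le\frac{\xi(j)^2}{4s_j}\le\frac{W}{\varepsilon_T\,y^+(j)\,s_j}.$$
Also $v-\min_i(Ay_T)(i)\le\|y_T-y^*\|_1$. Take expectations and use $\mathbb EW\lesssim K\delta_T$, $\delta_T/\varepsilon_T\lesssim\sqrt{\delta_T}$ and $K\le(m+5)C$.

(b) Apply Lemma 5 at time $t$ and define $W$ in the same way. Since $\omega_t=y_\mu/4$,
$$\xi(j)-\frac{\mu}{y_\mu(j)}\le\frac{y_\mu(j)\xi(j)^2}{4\mu}\le\frac W\mu.$$
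Lemma 7(a) gives $\mathrm{Gap}_t\le2m\mu+\rho+W/\mu+\|y_t-y_\mu\|_1$. Hence
$$\mathbb E\,\mathrm{Gap}_t\lesssim m\mu+K\sqrt{\delta_t}+K\delta_t/\mu.$$
For $t\le T$ we have $\mu^2\lesssim\delta_t$, so each term is $\lesssim K\delta_t/\mu$. ∎

### 3.3 Almost sure convergence under exponential weights

Bounds in expectation leave room for infinitely many rare excursions. To exclude them for exponential weights, we need the learner's increments. Let $\Gamma(x)=\operatorname{diag}(x)-xx^\top$.

**Lemma 9.** *Let the row player follow Hedge or EXP3 with $\kappa\le1$, and put $\theta_t(i)=x_t(i)(1-e^{-\kappa\eta_t\ell_t(i)})$. Then $\|\theta_t\|_1\le\eta_t$, and for $t\ge4$,*
$$x_{t+1}-x_t=\frac{\|\theta_t\|_1x_t-\theta_t}{1-\|\theta_t\|_1}+O(1/t),\qquad \mathbb E_t[x_{t+1}-x_t]=-\kappa\eta_t\Gamma(x_t)Ay_t+O(1/t).$$
*The error bounds are deterministic and depend only on $n$.*

The proof is in Appendix B.4.

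**Theorem 10.** *Let the row player follow Hedge or EXP3 with $\kappa\le1$. Let the column player follow LRCS with a minimax equilibrium $(x^*,y^*)$ as target and $\varepsilon_t\equiv0$.*

*(a) Under action feedback, almost surely $y_t\to y^*$ and $x_t$ converges to the set of minimax strategies.*

*(b) Under bandit feedback, suppose that the equilibrium is unique and that LRCS is run on the columns in the support of $y^*$. Then $(x_t,y_t)\to(x^*,y^*)$ almost surely.*

The proof is in Appendix B.5.

**Remark 11.** Against general regular learners, convergence of $x_t$ to the set cannot be replaced by convergence to a point. Take the $2\times2$ all-ones matrix and exponential weights with $\ell_t=Ay_t+\zeta_te_1$, where the $\zeta_t$ are independent standard normal variables. The learner's log-odds equal $\kappa\eta_t\sum_{s<t}\zeta_s$, which oscillates forever whatever the column player does.

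### 3.4 The limit of last round convergence

Holding a noisy learner close to equilibrium requires large corrections, and these move the column player away from her own equilibrium strategy. The next theorem quantifies this conflict. Here $y_t$ may be any $\mathcal F_t$-measurable strategy, so the column player may even see $x_t$.

**Theorem 12.** *Let $n\ge2$ and let $(x^*,y^*)$ be a minimax equilibrium with $x^*$ fully mixed. Let the row player follow EXP3 with $\kappa\le1$, and put*
$$X_T=\frac1T\sum_{t=T}^{2T-1}\mathbb E\|x_t-x^*\|_1,\qquad Y_T=\frac1T\sum_{t=T}^{2T-1}\mathbb E\|y_t-y^*\|_1.$$
*There are $c,T_0>0$, depending only on $A$, $x^*$ and $\kappa$, such that for every column player and every $T\ge T_0$,*
$$\big(X_T+T^{-1/2}\big)\big(Y_T+T^{-1/2}\big)\ge c\,T^{-1/2}.$$
*If the equilibrium is unique, then $\frac1T\sum_{t=T}^{2T-1}\mathbb E\,\mathrm{Gap}_t=\Omega(T^{-1/4})$.*

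*Proof.* Since $x^*$ is fully mixed and $A\ne0$, we have $Ay^*=v\mathbf 1$ and $v>0$. Put
$$s_t=x_t(1)-x^*(1),\qquad \pi=\tfrac12\min\{x^*(1),1-x^*(1)\},\qquad w=4(X_T+\eta_T).$$
The product bound is immediate if $w>\pi$ or $Y_T>v/8$, so assume that neither holds. Let $T\le t<2T$ with $T$ large. Lemma 9 and $\Gamma(x)\mathbf 1=0$ give
$$|s_{t+1}-s_t|\le w,\qquad |\mathbb E_t[s_{t+1}-s_t]|\le2\eta_T\|y_t-y^*\|_1+O(1/T).\tag{1}$$

Let $E_t$ be the event that $|s_t|\le w$ and $\|y_t-y^*\|_1\le v/2$. By Markov's inequality, $\sum_{t=T}^{2T-1}\Pr(E_t)\ge T/2$. On $E_t$ we have $x_t(1)\in[\pi,1-\pi]$ and $(Ay_t)(1)\ge v/2$. If moreover $i_t=1$, then $\theta_t=\theta_t(1)e_1$ with $\theta_t(1)\ge\kappa\eta_tg_t/2$. Lemma 9 then gives $|s_{t+1}-s_t|\ge\pi\kappa\eta_tg_t/2-O(1/T)$. Thus, on $E_t$,
$$\mathbb E_t|s_{t+1}-s_t|\ge\pi^2\kappa v\eta_t/4-O(1/T),\qquad\text{so}\qquad \mathbb E_t(s_{t+1}-s_t)^2\ge c_1/T\tag{2}$$
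for a constant $c_1>0$.

The convex function $G(s)=\sqrt{w^2+s^2}$ satisfies $|G'|\le1$, and $G''\ge1/(12w)$ on $[-2w,2w]$. Taylor's formula with (1) and (2) gives
$$\mathbb E_tG(s_{t+1})-G(s_t)\ge\frac{c_1\mathbf 1_{E_t}}{24wT}-2\eta_T\|y_t-y^*\|_1-O(1/T).$$
Take expectations and sum over $t$. The left side sums to at most $1$, so
$$\frac{c_1}{48w}\le2\sqrt T\,Y_T+O(1)=O\big(\sqrt T\,(Y_T+\eta_T)\big).$$
This is the product bound. It implies $X_T+Y_T=\Omega(T^{-1/4})$, and the last claim follows from Hoffman's bound. ∎

In particular, a column player who always plays $y^*$ has $Y_T=0$, so she leaves EXP3 at a constant average distance from $x^*$. When the equilibrium is unique, LRCS attains the product bound up to one logarithmic factor.

## 4 No-instant-regret algorithm

The algorithm that stabilizes the game also competes with the best response in every round.

**Theorem 13.** *Against a $C$-regular row player, LRCS satisfies*
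$$\mathbb E\,IR_T\lesssim Q\,T^{3/4}\sqrt{\log(eT)}.$$
*Here $Q=\sqrt{C(C+m)}$ in the setting of Theorem 6, $Q=c_AC$ in the setting of Theorem 8(a), and $Q=C+m$ in the setting of Theorem 8(b) with horizon $T$.*

*Proof.* We have $f(x_t)-x_t^\top Ay_t\le\mathrm{Gap}_t$. Sum the bounds of Theorems 6 and 8, using $\sum_{t\le T}\sqrt{\delta_t}\lesssim T\sqrt{\delta_T}$ and $\sum_{t\le T}\delta_t\le2T\delta_T$. ∎

Even a column player who gives up convergence altogether cannot improve the exponent against all regular learners. The reason is that recent noise in the learner's state cannot be recovered from her actions.

**Theorem 14.** *Let $A$ be the $2\times2$ identity matrix and let $g_t=A_{i_tj_t}$. Let the row player follow exponential weights with $\kappa=1$ and $\ell_t=Ay_t+\zeta_te_1$, where the $\zeta_t$ are independent standard normal variables that the column player does not observe. This learner is regular. Every column player with action feedback, even one who knows the row player's algorithm, has*
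$$\mathbb E[f(x_t)-v]=\Omega(t^{-1/4}),\qquad \mathbb E\,IR_T=\Omega(T^{3/4}).$$

*Proof.* Regularity is case 1 of Lemma 3. We have
$$\log\frac{x_s(2)}{x_s(1)}=\eta_s\Theta_s,\qquad \Theta_s=\sum_{r<s}\big(y_r(1)-y_r(2)+\zeta_r\big).$$
Let $U$ be the column player's random seed, including the randomness that draws her actions. Each $y_r$ is a function of $U,i_1,\dots,i_{r-1}$. So $\Theta_s$ is a fixed function of $(U,\zeta,i)$.

Fix $t\ge4$, and put $\tau=\lfloor\sqrt t\rfloor$ and $\sigma=1/(2\sqrt\tau)$. Let $\zeta'_r=\zeta_r-\sigma$ for $t-\tau\le r<t$, and $\zeta'_r=\zeta_r$ otherwise. For the first $t-1$ rounds of one and the same play, let $P$ be the law of $(U,\zeta,i)$ and let $P'$ be the law of $(U,\zeta',i)$.

Compare the conditional laws of successive coordinates under $P$ and $P'$. They differ only in the last $\tau$ rounds. There the normal means differ by $\sigma$, and the log-odds of $i_s$ differ by at most $\eta_s\sigma\tau$, where $\eta_s^2\le2/t$. Bernoulli laws whose log-odds differ by $d$ have relative entropy at most $d^2/8$. The chain rule therefore gives
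$$RE(P\,\|\,P')\le\frac{\tau\sigma^2}2+\frac{\sigma^2\tau^3}{4t}\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is at most $1/3$.

Put $b=\sigma\tau/2=\sqrt\tau/4$. The sets $E=\{|\Theta_t|<b\}$ and $E'=\{|\Theta_t+2b|<b\}$ are disjoint. Since $\Theta_t(U,\zeta,i)=\Theta_t(U,\zeta',i)+2b$, we have $P(E)=P'(E')$. Hence
$$2P(E)\le P(E)+P(E')+\tfrac13\le\tfrac43,$$
so $|\Theta_t|\ge b$ with probability at least $1/3$. As $f(x_t)-v=\frac12\tanh(\eta_t|\Theta_t|/2)$, the first claim follows.

For $x^*=(1/2,1/2)$ we have $x^{*\top}Ay=v$ for all $y$. Thus
$$IR_T=\sum_{t\le T}\big(f(x_t)-v\big)-\sum_{t\le T}(x_t-x^*)^\top Ay_t.$$
The last sum is the learner's regret against $x^*$, whose expectation is at most $O(\sqrt T)$ (Appendix B.1). This proves the second claim. ∎

## 5 Conclusion

One informed player can bring any regular learner to minimax equilibrium in the last round, in every zero-sum matrix game, from sampled feedback alone. Up to logarithmic factors, the best rates over this class of learners are $t^{-1/4}$ for the expected duality gap and $T^{3/4}$ for the expected instant regret.

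Two questions remain when the column player sees only her own payoffs. We do not know whether the rate can be both uniform over games and free of a known horizon. We also do not know whether almost sure convergence extends to games with several equilibria.

## Appendix A. Further last round convergence results

Under action feedback, Lemma 5 never uses the column player's payoffs. Suppose therefore that $A$ is the row player's loss matrix and that the column player has her own payoff matrix $B\in[0,1]^{n\times m}$.

**Theorem 15.** *Let $(x^\circ,y^\circ)$ be a Nash equilibrium with supports $I$ and $J$. Suppose that $I$ is the set of all pure best responses to $y^\circ$, and that the submatrix $A_{IJ}$ has linearly independent rows. Against a regular row player, LRCS under action feedback with this target and $\varepsilon_t\equiv0$ gives*
$$\mathbb E\big[\|x_T-x^\circ\|_1^2+\|y_T-y^\circ\|_1^2\big]=O(\delta_T).$$
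*The expected instant regret, measured with $B$, is $O(T^{3/4}\sqrt{\log(eT)})$.*

*Proof.* Suppose that $x\in\Delta_n$ and $A^\top x\le A^\top x^\circ$. Then $x$ is a best response to $y^\circ$. So it is supported on $I$, and the inequalities indexed by $J$ are equalities. Linear independence gives $x=x^\circ$. By Hoffman's bound and Lemma 5, $\|x_T-x^\circ\|_1=O(\rho+\|\xi\|_\infty)$, and the first claim follows. The regret of one round is a Lipschitz function of $(x_t,y_t)$ that vanishes at the equilibrium, which gives the second claim. ∎

Almost every bimatrix game is nondegenerate (von Stengel, 2002) and has only invertible square submatrices. In such a game every Nash equilibrium satisfies the hypotheses, so the informed player can select whichever one she prefers.

## Appendix B. Proofs

### B.1 Proof of Lemma 3

For OMD, put $\Phi_t=B_R(\cdot,\hat x_t)$. For FTRL, put $\Phi_t=F_t-F_t(\hat x_t)$, where $F_t=\eta_t\sum_{s<t}\langle\ell_s,\cdot\rangle+R$. In both cases $\Phi_t-R$ is affine, $\Phi_t$ attains its minimum $0$ at $\hat x_t$, and $\Phi_1\le D$.

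In case 1, strong convexity gives $\Phi_t(u)\ge\frac\sigma2\|u-\hat x_t\|_1^2$. In case 2, the infinite slope of the entropy at the boundary forces $\hat x_t$ to be fully mixed. First-order optimality then gives $\Phi_t(u)\ge\sigma RE(u\|\hat x_t)$, and Pinsker's inequality gives the same quadratic bound. This proves (R1).

Let $\Psi=\Phi_t+\eta_t\langle\ell_t,\cdot-\hat x_t\rangle$. In case 1, $-\min\Psi\le\eta_t^2\|\ell_t\|_\infty^2/(2\sigma)$. In case 2, the variational formula for relative entropy and the inequality $e^{-r}\le1-r+r^2/2$ for $r\ge0$ give
$$-\min\Psi\le\eta_t\langle\ell_t,\hat x_t\rangle+\sigma\log\sum_i\hat x_t(i)e^{-\eta_t\ell_t(i)/\sigma}\le\frac{\eta_t^2}{2\sigma}\sum_i\hat x_t(i)\ell_t(i)^2.$$
So in both cases
$$\mathbb E_t[\Psi(u)-\min\Psi]\le\Phi_t(u)+\eta_t(u-x_t)^\top Ay_t+\Big(2b+\frac V{2\sigma}\Big)\eta_t^2.\tag{3}$$

For OMD, $\hat x_{t+1}$ minimizes $\Psi$, so $\Phi_{t+1}\le\Psi-\min\Psi$. For FTRL, the function $(\eta_t/\eta_{t+1})F_{t+1}$ differs from $\Psi+(\eta_t/\eta_{t+1}-1)R$ by a constant. Since $0\le\eta_t/\eta_{t+1}-1\le\eta_t^2$,
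$$\Phi_{t+1}\le\frac{\eta_t}{\eta_{t+1}}\Phi_{t+1}\le\Psi-\min\Psi+D\eta_t^2.\tag{4}$$
Together with (3), this proves (R2). ∎

For FTRL, dividing (3) and the second inequality of (4) by $\eta_t$ and summing gives $\mathbb E\sum_{t\le T}(x_t-u)^\top Ay_t\lesssim C\sqrt T$ for every fixed $u$. This is the regret bound used in Theorem 14.

### B.2 Proof of Lemma 5

**Step 1: the column player's potential.** Let $H(r)=\int_0^r\operatorname{clip}(s)\,ds$. This function is convex and non-negative, its derivative is $1$-Lipschitz, and
$$\operatorname{clip}(r)^2\le2H(r),\qquad H(r+s)\le2H(r)+s^2.\tag{5}$$
Define
$$\chi_t(z)=\sum_j\omega_t(j)H\big(z(j)-\langle y^\circ,z\rangle\big),\qquad \psi_t(z)=\langle y^\circ+\varepsilon_ty^+,z\rangle+\chi_t(z),$$
and the seminorm given by $|z|_t^2=\sum_j\omega_t(j)(z(j)-\langle y^\circ,z\rangle)^2$. Both $\chi_t$ and $|\cdot|_t$ are non-increasing in $t$. The function $\psi_t$ is convex, and
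$$\gamma_t\nabla\psi_t(z_t)=\eta_ty_t,\qquad \psi_t(z+z')\le\psi_t(z)+\langle\nabla\psi_t(z),z'\rangle+\tfrac12|z'|_t^2.\tag{6}$$

Put $b_t=a_t-A^\top x^\circ$. We claim that
$$\mathbb E_tb_t=A^\top(x_t-x^\circ),\qquad \mathbb E_t|b_t|_t^2\le M.\tag{7}$$
The identity holds because $a_t$ is unbiased. Every vector in $[-1,1]^m$ has squared seminorm at most $2$, which settles action feedback. Under bandit feedback we have $y_t\ge\omega_t\ge y^\circ/4$ and $a_t\ge0$, so
$$\mathbb E_t|a_t|_t^2\le\sum_j\frac{\omega_t(j)}{y_t(j)}+\frac12\sum_j\frac{y^\circ(j)^2}{y_t(j)}\le m+2.$$
This bounds the conditional variance of $b_t$. Adding $|\mathbb E_tb_t|_t^2\le2$ proves (7).

Call $Z$ *admissible* if it is a convex combination of $0,b_1,b_2,\dots$ with finitely many deterministic weights. Then $\mathbb EZ=A^\top(x-x^\circ)$ for some $x\in\Delta_n$. Since $x^\circ$ is a best response to $y^\circ$ and $y^+$, both $\mathbb E\langle y^\circ,Z\rangle$ and $\mathbb E\langle y^+,Z\rangle$ are non-negative. Hence
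$$0\le\mathbb E\chi_t(Z)\le\mathbb E\psi_t(Z),\qquad \mathbb E\psi_{t+1}(Z)\le\mathbb E\psi_t(Z).\tag{8}$$
Each $z_t$ is admissible and involves only $b_s$ with $s<t$. So $\mathbb E|z_t|_t^2\le M$ and $\mathbb E|b_t-z_t|_t^2\le4M$. Put $p_t=\mathbb E\psi_t(z_t)$. These numbers are finite and non-negative, and $p_1=0$.

**Step 2: a moving comparator.** The case $T=1$ is trivial, with $\rho=1$ and $\xi=0$. Fix $T\ge2$ and define
$$h_t=3+\sum_{s=t}^{T-1}\gamma_s\quad(t\le T),\qquad k_1=\frac1{h_1},\qquad k_{t+1}=\frac1{h_th_{t+1}}\quad(t<T).$$
Since $\eta_s/2\le\gamma_s\le\eta_s$, we have $h_1\ge\sqrt T/2$ and $h_{t+1}\ge(T-t+\sqrt T)/(2\sqrt T)$. Therefore
$$\Sigma_1:=\sum_{t<T}\frac{\eta_t^2}{h_{t+1}}\le\sum_{t<T}\frac{2\sqrt T}{t(T-t)}\le4\delta_T,\qquad \Sigma_2:=\sum_{t<T}\frac{\eta_t^2}{h_{t+1}^2}\le\frac{16\log(eT)}T+\frac8{\sqrt T}\lesssim\eta_T,\tag{9}$$
where the second sum was split at $T/2$.

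Starting from $u_1=w_1=x^\circ$ and $q_1=0$, define three running averages by
$$(u_{t+1},w_{t+1},q_{t+1})=\frac{h_{t+1}}{h_t}(u_t,w_t,q_t)+\frac{\gamma_t}{h_t}(x_t,\hat x_t,b_t).$$
Equivalently, $q_{t+1}/h_{t+1}=q_t/h_t+\gamma_tk_{t+1}b_t$, and likewise for $u_t$ and $w_t$. The vector $q_t$ is admissible. It estimates $A^\top(u_t-x^\circ)$ with error
$$N_t:=A^\top(u_t-x^\circ)-q_t=h_t\sum_{s<t}\gamma_sk_{s+1}(\mathbb E_sb_s-b_s).$$
By (7) and the orthogonality of martingale differences,
$$\mathbb EN_t=0,\qquad \mathbb E|N_t|_t^2\le Mh_t^2V_t,\qquad\text{where }V_t=\sum_{s<t}\gamma_s^2k_{s+1}^2.\tag{10}$$
By (R1), we also have $\|w_t-u_t\|_1\le\beta_t:=Ch_t\sum_{s<t}\eta_s^2k_{s+1}$.

**Step 3: the row player's inequality.** Put $\varphi_t=\mathbb E\Phi_t(w_t)$. The point $w_{t+1}$ is $\mathcal F_t$-measurable. Convexity and $\Phi_t(\hat x_t)=0$ give $\Phi_t(w_{t+1})\le(h_{t+1}/h_t)\Phi_t(w_t)$. Moreover,
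$$(w_{t+1}-x_t)^\top Ay_t\le\frac{h_{t+1}}{h_t}\big((u_t-x_t)^\top Ay_t+\beta_t\big)+C\eta_t.$$
Apply (R2) with $u=w_{t+1}$ and divide by $h_{t+1}$ to obtain
$$\frac{\varphi_{t+1}}{h_{t+1}}\le\frac{\varphi_t}{h_t}+\frac{\eta_t}{h_t}\mathbb E(u_t-x_t)^\top Ay_t+\frac{\eta_t\beta_t}{h_t}+\frac{2C\eta_t^2}{h_{t+1}}.\tag{11}$$

**Step 4: the column player's inequality.** Write $G_t=\nabla\psi_t(z_t)$. By (6), (7) and the update of $z_t$,
$$\eta_t(u_t-x_t)^\top Ay_t=\gamma_t\langle G_t,q_t-z_t\rangle-\mathbb E_t\langle G_t,z_{t+1}-z_t\rangle+\gamma_t\langle G_t,N_t\rangle.$$
We bound the three terms in expectation. Convexity gives $\mathbb E\langle G_t,q_t-z_t\rangle\le\mathbb E\psi_t(q_t)-p_t$. By (6) and (8),
$$\mathbb E\langle G_t,z_{t+1}-z_t\rangle\ge p_{t+1}-p_t-2M\eta_t^2.$$
In the third term, the deterministic part $y^\circ+\varepsilon_ty^+$ of $G_t$ contributes nothing, because $\mathbb EN_t=0$. So the Cauchy–Schwarz inequality with (5), (8) and (10) gives
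$$\mathbb E\langle G_t,N_t\rangle=\mathbb E\sum_j\alpha_t(j)\big(N_t(j)-\langle y^\circ,N_t\rangle\big)\le h_t\sqrt{2Mp_tV_t}.$$
With $J_t=p_{t+1}-(1-\gamma_t)p_t$, we conclude that
$$\eta_t\mathbb E(u_t-x_t)^\top Ay_t\le\gamma_t\mathbb E\psi_t(q_t)-J_t+2M\eta_t^2+\gamma_th_t\sqrt{2Mp_tV_t}.\tag{12}$$

**Step 5: $q_t$ is a convex combination of $z_1,\dots,z_t$.** For $s<T$, put $d_s=k_s-(1-\gamma_s)k_{s+1}$. We have $d_1\ge0$ because $k_1\ge k_2$. For $s\ge2$, monotonicity of $\varepsilon_s$ gives $\gamma_{s-1}\le\sqrt2\gamma_s$. Since $h_{s-1}\ge3$,
$$\frac{k_s}{k_{s+1}}=\frac{h_{s+1}}{h_{s-1}}=1-\frac{\gamma_{s-1}+\gamma_s}{h_{s-1}}\ge1-\gamma_s.$$
Thus every $d_s$ is non-negative. Using $\gamma_tb_t=z_{t+1}-(1-\gamma_t)z_t$, induction on $t$ gives
$$\frac{q_t}{h_t}=k_tz_t+\sum_{s<t}d_sz_s,\qquad \frac1{h_t}=k_t+\sum_{s<t}d_s.$$
By Jensen's inequality and (8),
$$\frac{\mathbb E\psi_t(q_t)}{h_t}\le S_t:=k_tp_t+\sum_{s<t}d_sp_s.\tag{13}$$
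We have $S_1=0$ and $S_{t+1}-S_t=k_{t+1}J_t$. Consequently,
$$h_{t+1}S_{t+1}-h_tS_t=\frac{J_t}{h_t}-\gamma_tS_t.\tag{14}$$

**Step 6: summation.** Let $L_t=\varphi_t/h_t+h_tS_t$. Insert (12) and (13) into (11), and add (14). The terms $J_t/h_t$ and $\gamma_tS_t$ cancel, leaving
$$L_{t+1}-L_t\le\frac{2K\eta_t^2}{h_{t+1}}+\frac{\eta_t\beta_t}{h_t}+\gamma_t\sqrt{2Mp_tV_t}.$$
We sum this over $t<T$, starting from $L_1\le2C\eta_T$. The first term sums to $2K\Sigma_1$. Since $\eta_t\le2\gamma_t$ and $\sum_{s<t<T}\gamma_t\le h_{s+1}$, the second sums to at most
$$2C\sum_{s<T}\eta_s^2k_{s+1}h_{s+1}\le2C\Sigma_1.$$
For the third, let $P_T=\max_{t\le T}p_t/\eta_t$. Exchanging the order of summation gives
$$\sum_{t<T}\gamma_th_t^2V_t\le\sum_{s<T}\gamma_s^2k_{s+1}^2h_{s+1}^3\le\Sigma_1.$$
So, by the Cauchy–Schwarz inequality,
$$\sum_{t<T}\gamma_t\sqrt{p_tV_t}\le\Big(\sum_{t<T}\frac{\gamma_tp_t}{h_t^2}\Big)^{1/2}\Big(\sum_{t<T}\gamma_th_t^2V_t\Big)^{1/2}\le\sqrt{P_T\Sigma_2\Sigma_1}.$$
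With $\Lambda_T=K\log(eT)$, the estimates (9) now yield
$$L_T\lesssim\eta_T\big(\Lambda_T+\sqrt{\Lambda_TP_T}\big).\tag{15}$$

On the other hand, $L_T=\varphi_T/3+3S_T\ge3k_Tp_T\ge p_T/4$. The numbers $p_t$ do not depend on the time $T$ chosen for the analysis. We may therefore apply the last two inequalities at every time between $2$ and $T$. This gives $P_T\lesssim\Lambda_T+\sqrt{\Lambda_TP_T}$, and hence $P_T\lesssim\Lambda_T$. Returning to (15) and (13), we get
$$p_T+\varphi_T+\mathbb E\psi_T(q_T)\lesssim K\delta_T.\tag{16}$$

**Step 7: the current strategies.** Put $r=A^\top(u_T-x^\circ)=q_T+N_T$. By (5), (8), (10) and $h_T^2V_T\le\Sigma_2$,
$$\mathbb E\psi_T(r)\le2\mathbb E\psi_T(q_T)+M\Sigma_2\lesssim K\delta_T.$$
Let $\rho_0=\langle y^\circ,r\rangle\in[0,1]$ and $\xi(j)=\max\{0,r(j)-\rho_0\}\in[0,1]$. Since $\langle y^+,r\rangle\ge0$,
$$\psi_T(r)\ge\rho_0+\frac12\sum_j\omega_T(j)\xi(j)^2.$$
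This proves the bound on $\xi$, and also $\mathbb E\rho_0^2\le\mathbb E\rho_0\lesssim K\delta_T$. By (R1),
$$\|x_T-u_T\|_1\le C\eta_T+\sqrt{C\Phi_T(w_T)}+\beta_T,\qquad \beta_T\le3C\Sigma_2.$$
Set $\rho=\rho_0+\|x_T-u_T\|_1$. Then $A^\top x_T\le A^\top x^\circ+\rho\mathbf 1+\xi$, and (9) and (16) give $\mathbb E\rho^2\lesssim CK\delta_T$.

Finally, $\|y_T-y^\circ\|_1\le2\|\alpha_T\|_1+2\varepsilon_T$. By (5) and $\|\omega_T\|_1\le1/2$, we have $\|\alpha_T\|_1^2\le\chi_T(z_T)$, whose expectation is at most $p_T$. ∎

### B.3 Proof of Lemma 7

(a) For each $x$, the function $x^\top Ay+\mu\sum_j\log y(j)$ has a unique maximizer $y(x)$ in $\Delta_m$, which is fully mixed. The maximum value is convex and differentiable in $x$, with gradient $Ay(x)$. Let $x_\mu$ minimize it over $\Delta_n$, and put $y_\mu=y(x_\mu)$. First-order optimality says that $x_\mu$ is a best response to $y_\mu$, and that for some $\nu$,
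$$(A^\top x_\mu)(j)+\frac\mu{y_\mu(j)}=\nu\quad\text{for all }j.$$
Averaging with weights $y_\mu$ gives $\nu=\min_i(Ay_\mu)(i)+m\mu\le v+m\mu$. Also $\nu\ge f(x_\mu)\ge v$. These two inequalities prove (a).

(b) Let $(x',y^*)$ be a strictly complementary equilibrium, and put $s'_j=v-(A^\top x')(j)\ge0$. By (a),
$$\sum_jy_\mu(j)s'_j=v-x'^\top Ay_\mu\le m\mu.$$
Hence $\mu/y_\mu(j)\ge s'_j/m$, and so $(A^\top x_\mu)(j)\le v+m\mu-s'_j/m$.

Let $x^*$ be the limit of $x_\mu$ along some sequence $\mu\to0$. Then $(A^\top x^*)(j)\le v-s'_j/m$ for all $j$. So $x^*$ is a minimax strategy with the required strict inequalities. For small $\mu$ in this sequence, the support of $x^*$ lies in that of $x_\mu$. Therefore $x^*$ is a best response to $y^+:=y_\mu$. ∎

### B.4 Proof of Lemma 9

For Hedge and EXP3 we have $\ell_t\ge0$, $\langle x_t,\ell_t\rangle\le1$, $\mathbb E_t\ell_t=Ay_t$ and $\mathbb E_t[x_t(i)\ell_t(i)^2]\le1$. Since $r-r^2/2\le1-e^{-r}\le r$ for $r\ge0$,
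$$\|\theta_t\|_1\le\kappa\eta_t,\qquad \mathbb E_t\theta_t(i)=\kappa\eta_tx_t(i)(Ay_t)(i)+O(1/t).\tag{17}$$
Let $x'=(x_t-\theta_t)/(1-\|\theta_t\|_1)$, and let $\pi_a(i)\propto x'(i)^a$. Then $\pi_1=x'$, and $\pi_a=x_{t+1}$ for $a=\eta_{t+1}/\eta_t\ge1-1/(2t)$. Moreover,
$$\frac{d}{da}\pi_a(i)=\frac{\pi_a(i)}a\Big(\log\pi_a(i)-\sum_k\pi_a(k)\log\pi_a(k)\Big).$$
This derivative has $\ell_1$ norm at most $2(\log n)/a$. Thus $x_{t+1}=x'+O(1/t)$, which is the first formula. The second follows from it and (17). ∎

### B.5 Proof of Theorem 10

In case (b), replace $A$ by the submatrix of columns in the support of $y^*$. In both cases the gains are then positive and constant, $\gamma_t=\eta_t$, and $a_t$ and $z_t$ are uniformly bounded. We use $\psi$ and $|\cdot|$ from Appendix B.2 without time indices. Put
$$r_t=A^\top(x_t-x^*),\qquad o_t=r_t-z_t,\qquad W_t=\psi(r_t)+\tfrac12|o_t|^2.$$
Since $\langle y^*,r_t\rangle\ge0$, we have $0\le\psi(r_t)\le2\max_jr_t(j)$. Lemmas 3 and 5 therefore give
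$$\mathbb E\psi(r_t)=O(\sqrt{\delta_t}).\tag{18}$$

**The drift of $W_t$.** Put $\lambda_t=A^\top\Gamma(x_t)Ay_t$ and $\sigma_t^2=\langle y_t,\lambda_t\rangle$. Thus $\sigma_t^2$ is the variance of $(Ay_t)(i)$ for $i\sim x_t$. The number $\lambda_t(j)-\langle y^*,\lambda_t\rangle$ is the covariance of this variable with $(Ae_j-Ay^*)(i)\in[-1,1]$. Its absolute value is at most $\sigma_t$, so $|\lambda_t|\le\sigma_t/\sqrt2$.

By Lemma 9 and the update of $z_t$, both $r_t$ and $z_t$ have increments $O(\eta_t)$, and
$$\mathbb E_t[r_{t+1}-r_t]=-\kappa\eta_t\lambda_t+O(1/t),\qquad \mathbb E_t[z_{t+1}-z_t]=\eta_to_t.$$
Because $\nabla\psi(z_t)=y_t$ and $\operatorname{clip}$ is $1$-Lipschitz, $\langle\nabla\psi(r_t),\lambda_t\rangle\ge\sigma_t^2-|o_t||\lambda_t|$. Now $W_t$ is a function of $(r_t,z_t)$ with Lipschitz gradient, so a first-order expansion gives
$$\mathbb E_tW_{t+1}-W_t\le\eta_t\big(-\kappa\sigma_t^2+\sqrt2\,\kappa\sigma_t|o_t|-|o_t|^2\big)+O(1/t)\le-\tfrac12\eta_t|o_t|^2+O(1/t).\tag{19}$$
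The last step uses $\kappa\le1$. Summing (19) shows that $\sum_{t\le T}\eta_t\mathbb E|o_t|^2=O(\log(eT))$.

**Convergence along a subsequence.** Let $t_k$ minimize $\mathbb E|o_t|^2$ over the block $k^6\le t<(k+1)^6$. The sum of $\eta_t$ over this block is of order $k^2$, so $\mathbb E|o_{t_k}|^2=O(\log(ek)/k^2)$. Together with (18), this gives $\sum_k\mathbb EW_{t_k}<\infty$. Hence $W_{t_k}\to0$ almost surely.

**The intermediate rounds.** We have $\sum_{t=t_k}^{t_{k+1}}1/t=O(1/k)$. By (19), for $t_k\le t\le t_{k+1}$,
$$W_t\le W_{t_k}+\sum_{s=t_k}^{t-1}\big(W_{s+1}-\mathbb E_sW_{s+1}\big)+O(1/k).$$
The martingale increments are bounded by $O(\eta_s)$. By the maximal Azuma–Hoeffding inequality, the sum exceeds a given $\epsilon>0$ somewhere in this range with probability at most $\exp(-\Omega(\epsilon^2k))$. The Borel–Cantelli lemma now gives $W_t\to0$ almost surely.

It follows that $\langle y^*,r_t\rangle\to0$, $\chi(r_t)\to0$ and $|o_t|\to0$. Hence $\alpha_t\to0$, so $y_t\to y^*$. Also, every limit point $x$ of $(x_t)$ satisfies $(A^\top x)(j)\le v$ for each retained column $j$. This proves (a).

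In case (b), the unique equilibrium is strictly complementary, so every deleted column earns less than $v$ against $x^*$. For small $s>0$, the strategy $(1-s)x^*+sx$ is therefore minimax in the original game. Uniqueness forces $x=x^*$. ∎
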